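# The Multiplicity Cost of Non-Refutable Extensions: Theory and Applications to Treatment Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a complete model, a refutable assumption can be extended to a non-refutable one without changing any non-empty identified set (Liao, 2020). This paper asks how well parameters can be estimated when the extension is chosen optimally. I study complier effects on a uniformly bounded class of transformations of the outcome in the Imbens–Angrist model, with the first stage and both instrument probabilities bounded away from zero. Under the original assumption each effect is estimable at rate $n^{-1/2}$, however large the class is. Under every extension that keeps complier outcomes in the observed support, some single effect has minimax risk at least the Rademacher complexity of the whole class, up to a power of $\log n$ and an additive $n^{-1/2}$. Conversely, for each pointwise measurable class I construct a strong extension under which each effect has risk at most a constant times this complexity. I find the exact optimal order in two cases. It is $\sqrt{\log K/n}$ for pairwise disagreements among $K$ binary outcomes when $n\ge\log K$, and $\sqrt{m/(n\log^3m)}$ for the events of an $m$-valued outcome when $n\ge m\log^4m$.

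*JEL—* C13, C14, C18, C26

## 1 Introduction

Identifying assumptions often restrict the distribution of the data. The assumption of Imbens and Angrist (1994), for example, implies that two differences of observed measures are non-negative. When one of them is not, the identified set for the local average treatment effect (LATE) is empty.

Liao (2020) proposes to commit in advance to a larger assumption that no distribution can refute. Such an extension is *strong* if it leaves every non-empty identified set of every parameter unchanged. Strong extensions always exist in complete models, and their appeal is that one assumption can serve researchers with different parameters of interest. For the Imbens–Angrist model, Liao builds one by admitting as few defiers as possible. The resulting LATE has an asymptotically normal estimator at a fixed distribution, under smoothness, margin and tail conditions.

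It is natural to hope that a better extension would keep the statistical simplicity of the original model. There, the complier effect on any bounded transformation $g(Y)$ is a Wald ratio, and it is estimable at rate $n^{-1/2}$ uniformly over outcome distributions. I show that no extension has this property, and I determine how much of it can be kept. Throughout, the first stage and both instrument probabilities are bounded away from zero, and $\mathcal G$ is a uniformly bounded, pointwise measurable class of transformations. The paper has three main results.

First, I prove a lower bound for every extension that keeps complier outcomes in the observed support. Some single effect in $\mathcal G$ has risk at least the worst-case Rademacher complexity $\rho_n(\mathcal G)$, up to a power of $\log n$ and an additive $n^{-1/2}$. Under the original assumption, $\rho_n(\mathcal G)$ bounds the order of the *largest* error over the class. After extension, a researcher who wants one effect may therefore have to pay for all of them. For an outcome in $[0,1]$ I also show, without the support condition, that for every extension and every rate, the effect on some continuous transformation cannot be estimated uniformly at that rate.

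Second, for each $\mathcal G$ I construct one strong extension, the same for all $n$, under which every effect in $\mathcal G$ has risk $O(\rho_n(\mathcal G))$. This gives the uniform rate $n^{-1/2}$ for effects on the distribution function, in any fixed dimension and with no smoothness, margin or tail condition. Under the minimal defiers extension, such effects cannot be estimated uniformly consistently.

Third, I find the exact optimal order for the two classes of discrete outcomes stated in the abstract. The first shows that the general upper bound is attained. The second shows that the general lower bound must contain a logarithmic loss.

A small example explains the cost. Among three binary outcomes, the number of disagreeing pairs is 0 or 2. The three complier effects on disagreement therefore sum to at most 2 in every structure. When the testable implications fail slightly, the three Wald ratios can sum to $2+\lambda$, and the extension must move one of them by at least $\lambda/3$. A researcher who studies one pair does not know which third outcome is responsible. Among $K$ candidates, the violation cannot be detected unless $\lambda$ is at least of order $\sqrt{\log K/n}$.

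**Related Literature.** The testable implications appear in Balke and Pearl (1997), Imbens and Rubin (1997) and Kitagawa (2015). Abadie (2002) studies complier effects on transformations of the outcome. Dahl, Huber and Mellace (2023) identify complier distributions from positive parts of density differences, as the minimal defiers extension does. Masten and Poirier (2021), Li, Kédagni and Mourifié (2024) and Andrews and Kwon (2024) propose other responses to refutation. Hounyo (2026) proves lower bounds for learning the cheapest repair in a fixed finite menu. In these papers the relaxed target is given. Here the infimum is taken over the extension as well as the estimator, and I know of no earlier bound of this kind. Bickel and Ritov (2003) obtain a related negative result for density estimators that must serve all bounded linear functionals.

Several tools are borrowed. Moment matching and unbiased estimation of polynomials come from Lepski, Nemirovski and Spokoiny (1999), Cai and Low (2011) and Jiao, Han and Weissman (2018). Juditsky and Nemirovski (2002) apply moment matching to tests of positivity. I use the form of Elton's (1983) theorem due to Mendelson and Vershynin (2002, 2003). The construction in Section 3.2 combines averaging over subsamples, as in bagging (Bühlmann and Yu, 2002), with a partition of unity in the manner of Whitney (1934).

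Section 2 defines the risk of an extension and gives a method for bounding it. Section 3 treats general classes of treatment effects, and Section 4 gives the exact rates. Proofs are in the Appendices.

**Notations.** For a finite signed measure $\mu$, I write $\mu(g)=\int g\,d\mu$, so $\mu(1)$ is its total mass. I write $x^\pm=\max(\pm x,0)$. The letters $c,C$ denote positive constants that may change between occurrences. They are absolute unless a subscript says otherwise.

## 2 A Theory of Estimation under an Extension

I work in a complete structure universe $\mathcal S$. Each structure $s$ generates one distribution $F^s$ of the observables. For an assumption $A\subseteq\mathcal S$, let $\mathcal F_A=\{F^s:s\in A\}$, and let $\mathcal F=\mathcal F_{\mathcal S}$.

**Definition 2.1** (Liao, 2020). An *extension* of $A$ is a set $\tilde A\supseteq A$ with $\mathcal F_{\tilde A}=\mathcal F$. It is *$\theta$-consistent* if the identified sets of $\theta$ under $A$ and $\tilde A$ agree on $\mathcal F_A$. It is *strong* if this holds for every parameter, or equivalently if $F^s\notin\mathcal F_A$ for all $s\in\tilde A\setminus A$.

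What I call an extension is called a well-defined extension by Liao. The data are $n$ independent draws from $F^s$. Performance is evaluated on a fixed set $\mathcal F^*\subseteq\mathcal F$, which will be used to exclude weak instruments.

**Definition 2.2.** The *risk* of a bounded real parameter $\theta$ under $\tilde A$ is
$$
r_n(\tilde A,\theta)=\inf_I\Big\{\sup_{s\in\tilde A,\ F^s\in\mathcal F^*}E_s\operatorname{dist}(\theta(s),I)+\sup_{s\in A,\ F^s\in\mathcal F^*}E_s|I|\Big\},
$$
where $I$ ranges over compact intervals computed from the sample and $|I|$ is the length of $I$.

This criterion is lenient, since length is charged only when the original assumption is true. A point estimator is an interval of length zero, so a lower bound on $r_n$ bounds the minimax mean absolute error. It also covers estimation of identified sets. Suppose that $\theta$ is point identified under $A$ and that $\tilde A$ is $\theta$-consistent. A set estimator with maximal expected Hausdorff error $e$ then gives $r_n\le3e$, by taking its closed convex hull. All my upper bounds use point estimators.

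**Proposition 2.1.** For real $a,b$,
$$r_n(\tilde A,a\theta+b\theta')\le|a|\,r_n(\tilde A,\theta)+|b|\,r_n(\tilde A,\theta').$$

The usual method of two priors (Tsybakov, 2009, Chapter 2) requires the value of the parameter under both priors. Outside $\mathcal F_A$, that value is chosen by whoever designs the extension. I therefore randomize the parameter together with the structure.

**Proposition 2.2.** Let $\theta_j$ be finitely many parameters, let $t_j$ be real numbers, and let $\varepsilon>0$. Let $\Pi_0,\Pi_1$ be finitely supported laws of a pair $(j,s)$ with $F^s\in\mathcal F^*$, where $s\in A$ under $\Pi_0$ and $s\in\tilde A$ under $\Pi_1$. Let $\delta$ be the total variation distance between the two joint laws of $j$ and the sample. Then
$$
\max_j r_n(\tilde A,\theta_j)\ge\frac\varepsilon4\Big[\Pi_1\{\theta_j(s)\ge t_j+\varepsilon\}-\Pi_0\{\theta_j(s)>t_j\}-\delta\Big].
$$

## 3 Application to Treatment Effects

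The outcome $Y$ takes values in a standard Borel space $\mathcal Y$. The treatment $D$ and the instrument $Z$ are binary, with $0<\Pr(Z=1)<1$. A structure is a joint law of $Z$, the potential treatments $D(z)$ and the potential outcomes $Y(d,z)$. We observe $Z$, $D=D(Z)$ and $Y=Y(D,Z)$.

The Imbens–Angrist assumption $A$ has three parts. The instrument is independent of all potential variables, the exclusion restriction $Y(d,0)=Y(d,1)$ holds, and there are no defiers: $D(1)\ge D(0)$. For a bounded Borel function $g$, the parameter of interest is
$$
\theta_g(s)=E_s\big[g(Y(1,1))-g(Y(0,0))\mid D(1)=1,\ D(0)=0\big],
$$
with $\theta_g(s)=0$ if $s$ has no compliers. I abbreviate $r_n(\tilde A,\theta_g)$ to $r_n(\tilde A,g)$.

Define
$$P_d(B)=\Pr(Y\in B,D=d\mid Z=1),\qquad Q_d(B)=\Pr(Y\in B,D=d\mid Z=0).$$
Let $f_1=P_1-Q_1$ and $f_0=Q_0-P_0$. Both have total mass equal to the first stage $\kappa$. It is known that $F\in\mathcal F_A$ if and only if $f_1\ge0$ and $f_0\ge0$ (Kitagawa, 2015; see also Lemma B.3). Under $A$ with $\kappa>0$, the parameter $\theta_g$ equals the Wald ratio
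$$W_g(F)=\frac{f_1(g)-f_0(g)}{\kappa}.$$
From now on I fix $\eta\in(0,1/2]$ and take
$$\mathcal F^*=\{F:\ \kappa\ge\eta,\ \ \eta\le\Pr(Z=1)\le1-\eta\}.$$

**Assumption 3.1.** The class $\mathcal G$ consists of Borel functions $\mathcal Y\to[-1,1]$ and contains the constant 1. It is pointwise measurable: each member is a pointwise limit of a sequence from one countable subclass.

Since $\theta_1=0$, I add the constant to the classes below without mention. With independent fair signs $\xi_i$, the worst-case Rademacher complexity is
$$
\rho_n=\rho_n(\mathcal G)=\sup_{y_1,\dots,y_n}E\sup_{g\in\mathcal G}\Big|\frac1n\sum_{i=1}^n\xi_ig(y_i)\Big|.
$$
Under $A$ alone, the sample Wald ratio with its denominator truncated at $\eta$ has risk at most $C_\eta n^{-1/2}$ for each $g\in\mathcal G$. By symmetrization, its expected largest error over $\mathcal G$ is at most $C_\eta\rho_n$.

### 3.1 A Lower Bound over Extensions

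**Definition 3.1.** An extension is *supported* if the following holds for each of its structures with $\kappa>0$. Whenever the observed $Y$ lies in a finite set $S$ almost surely, the compliers' $Y(1,1)$ and $Y(0,0)$ lie in $S$ almost surely.

This holds if compliers occur at both instrument values and their potential outcomes are independent of $Z$. All three minimal deviation extensions of $A$ in Liao (2020) are supported.

**Theorem 1.** Let Assumption 3.1 hold. For every supported extension $\tilde A$ and every $n\ge2$,
$$
\sup_{g\in\mathcal G}r_n(\tilde A,g)\ \ge\ \frac{c\,\rho_n(\mathcal G)}{(\log n)^5}-\frac1{\sqrt n}.
$$
If $\rho_n(\mathcal G)$ does not tend to zero, the left side is at least a constant $c_{\mathcal G}>0$ that depends on neither $n$ nor $\tilde A$.

The supremum over $g$ is outside both the expectation and the choice of estimator. The theorem thus concerns one effect, specified before the data are seen and estimated by a procedure designed for it alone.

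### 3.2 An Extension That Attains the Complexity

**Theorem 2.** Let Assumption 3.1 hold. There is a supported strong extension $\tilde A_{\mathcal G}$, depending on neither $n$ nor $\eta$, with the following properties.

1. When $\kappa>0$, it point identifies $\theta_g$ for every bounded Borel $g$. It then also keeps the exclusion restriction, the absence of defiers, and the independence of complier outcomes from $Z$.
2. For each $g\in\mathcal G$ and each $n$, some estimator satisfies
$$E_s|\hat\theta_g-\theta_g(s)|\le C\eta^{-3/2}\rho_n(\mathcal G)\qquad\text{for all }s\in\tilde A_{\mathcal G}\text{ with }F^s\in\mathcal F^*.$$

The construction treats the pairs $(P,Q)=(P_1,Q_1)$ and $(P,Q)=(Q_0,P_0)$ in the same way. Let $\|\mu\|=\sup_{g\in\mathcal G}|\mu(g)|$, and measure the violation by
$$\Delta(P,Q)=\inf_{0\le\gamma\le P}\|\gamma-(P-Q)\|\in[0,1].$$
Call a measure $\gamma$ a *repair* of $(P,Q)$ if
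$$0\le\gamma\le P,\qquad\gamma(1)\ge(P-Q)(1),\qquad\|\gamma-(P-Q)\|\le2\Delta(P,Q).\tag{3.1}$$

Let $\hat P_b,\hat Q_b$ be the sample analogues of $P,Q$ from $b$ observations at each instrument value. Lemma B.5 provides a measurable repair $\hat\gamma_b$ of $(\hat P_b,\hat Q_b)$. Its expectation $\gamma_b=E\hat\gamma_b$ is a population quantity. Let $\gamma_\infty$ be a repair of $(P,Q)$ itself, equal to $P-Q$ when $P\ge Q$.

For $k\ge0$ let $b_k=\min\{b\ge1:\rho_b\le2^{-k}\}$, with $\min\varnothing=\infty$. Let $w_k$ be the function on $(0,1]$ that equals $1\{j=k\}$ at $2^{-j}$ and is linear between these points. Define
$$
\gamma(P,Q)=\begin{cases}\sum_{k\ge0}w_k(\Delta)\,\gamma_{b_k}&\text{if }\Delta=\Delta(P,Q)>0,\\ \gamma_\infty&\text{if }\Delta=0.\end{cases}\tag{3.2}
$$
The complier laws under $\tilde A_{\mathcal G}$ are $\gamma(P_1,Q_1)$ and $\gamma(Q_0,P_0)$, normalized to mass one.

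Formula (3.2) averages repairs of samples just large enough to reveal the violation. A large violation uses small samples, and the data contain many of those. A small violation uses large samples, but then the correction is small.

**Remark 3.1.** If $\rho_n\to0$, the identified value of each $\theta_g$, $g\in\mathcal G$, is uniformly continuous in total variation on $\mathcal F^*$. This is the kind of continuity that Liao asks of an extension. Indeed, truncating $\hat\theta_g$ to $[-2,2]$ shows that the values at $F$ and $F'$ differ by at most $C_\eta\rho_n+4n\,\mathrm{TV}(F,F')$ for every $n$. The extension is designed for estimability, however. I do not claim that it has an economic interpretation like that of minimal defiers.

### 3.3 Consequences

Define the optimal risk
$$R_n(\mathcal G)=\inf_{\tilde A\text{ supported}}\ \sup_{g\in\mathcal G}r_n(\tilde A,g).$$

**Corollary 3.1.** Let Assumption 3.1 hold and let $n\ge2$.

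1. $R_n(\mathcal G)\to0$ if and only if $\rho_n(\mathcal G)\to0$, that is, if and only if $\mathcal G$ is a uniform Glivenko–Cantelli class.
2. If $\mathcal G$ consists of indicators, has VC dimension $V\ge2$, and $n\ge V\log V$, then
$$c\sqrt{\frac V{n\log^3V}}\le R_n(\mathcal G)\le C_\eta\sqrt{\frac Vn}.$$
3. If $\mathcal G$ consists of all 1-Lipschitz functions $[0,1]^d\to[-1,1]$ with $d\ge3$, then
$$c_d\,n^{-1/d}(\log n)^{-2}\le R_n(\mathcal G)\le C_{d,\eta}\,n^{-1/d}.$$

Part 3 is a curse of dimensionality for a single scalar effect, which is absent under $A$. The next result needs no support condition, and its transformation does not change with $n$.

**Corollary 3.2.** Let $\mathcal Y=[0,1]$, let $\tilde A$ be any extension, and let $a_n>0$ tend to zero. For all $g\in C[0,1]$ outside a meagre set,
$$\limsup_{n\to\infty}r_n(\tilde A,g)/a_n=\infty.$$

Lower orthants in $\mathbb R^d$ form a VC class, so Theorem 2 gives the rate $n^{-1/2}$ for effects on the distribution function. The minimal defiers extension behaves differently. Its complier laws are the normalized positive parts of $f_1$ and $f_0$ (Liao, 2020).

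**Proposition 3.1.** Let $\mathcal Y=[0,1]$ and $g(y)=1\{y\le1/2\}$. Under the minimal defiers extension, $r_n(\tilde A,g)\ge1/24$ for every $n$.

This does not conflict with Liao's limit theorem, which concerns a fixed distribution with smooth densities.

## 4 Application to Discrete Outcomes

The lower bounds in this section hold for all extensions, supported or not. The upper bounds are attained by supported strong extensions.

**Theorem 3.** Let $\mathcal Y=\{-1,1\}^K$ with $K\ge2$, and let $\mathcal G$ consist of the functions $1\{y_i\ne y_j\}$. For every $n$,
$$
c\min\Big\{1,\sqrt{\frac{\log K}n}\Big\}\le R_n(\mathcal G)\le C_\eta\min\Big\{1,\sqrt{\frac{\log K}n}\Big\}.
$$

Theorem 2 gives risk at most $C_\eta\sqrt{\log N/n}$ for any class of $N\ge2$ functions, and Theorem 3 shows that this order cannot be improved. The factor $\sqrt{\log N}$ is familiar from Bonferroni corrections. Here it is paid by someone who estimates one parameter.

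**Theorem 4.** Let $\mathcal Y$ have $m\ge2$ points, and let $\mathcal G$ consist of the indicators of all its subsets. If $n\ge m\log^4m$, then
$$
c\sqrt{\frac m{n\log^3m}}\le R_n(\mathcal G)\le C_\eta\sqrt{\frac m{n\log^3m}}.
$$
The extension used for this upper bound depends on $n$ and $\eta$.

The class in Theorem 3 has VC dimension $O(\log K)$, and the class in Theorem 4 has VC dimension $m$. Both ends of Corollary 3.1(2) are therefore attained.

In Theorem 4 we have $\rho_m\ge1/2$, so Lemma B.4 gives $\rho_n\ge\sqrt{m/n}/6$ for $n\ge m$. Taking $n=\lceil m\log^4m\rceil$ shows that the exponent 5 in Theorem 1 cannot be lowered below $3/2$. I do not determine the best exponent for general classes.

## A Proofs in Section 2

**Proof of Proposition 2.1.** Given intervals $I,I'$ for $\theta,\theta'$, use $aI+bI'$. Its length is $|a||I|+|b||I'|$. Its distance from $a\theta+b\theta'$ is at most $|a|\operatorname{dist}(\theta,I)+|b|\operatorname{dist}(\theta',I')$. ∎

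**Proof of Proposition 2.2.** Take $r>\max_jr_n(\tilde A,\theta_j)$, and choose intervals $I_j$ whose criterion in Definition 2.2 is below $r$. Let $\mathcal E=\{\max I_j>t_j+\varepsilon/2\}$.

On $\mathcal E\cap\{\theta_j(s)\le t_j\}$ we have $\operatorname{dist}(\theta_j(s),I_j)+|I_j|>\varepsilon/2$. Since $A\subseteq\tilde A$, Markov's inequality gives
$$\Pr\nolimits_0(\mathcal E)\le\Pi_0\{\theta_j(s)>t_j\}+2r/\varepsilon.$$
On $\mathcal E^c\cap\{\theta_j(s)\ge t_j+\varepsilon\}$ the distance is at least $\varepsilon/2$, so
$$\Pr\nolimits_1(\mathcal E)\ge\Pi_1\{\theta_j(s)\ge t_j+\varepsilon\}-2r/\varepsilon.$$
The two probabilities of $\mathcal E$ differ by at most $\delta$. ∎

## B Proofs in Section 3

### B.1 Lemmas for the Lower Bounds

All lower bounds use one family of distributions. Fix points $y_0,y_*$ and a probability measure $U$ on $\mathcal Y$. For a function $v$ with values in $[-1,1]$, let $\bar v=U(v)$. Define $F_v$ by $\Pr(Z=1)=1/2$ and
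$$
P_1=\tfrac12(1+v)U+\tfrac12(1-\bar v)\delta_{y_*},\qquad P_0=0,\qquad Q_1=\tfrac12U,\qquad Q_0=\tfrac12\delta_{y_0}.
$$
Then $\kappa=1/2$, so $F_v\in\mathcal F^*$, and
$$W_g(F_v)=U(vg)+(1-\bar v)g(y_*)-g(y_0).\tag{B.1}$$
If $v\ge0$, then $F_v\in\mathcal F_A$. Given an extension $\tilde A$, fix for each $v$ one structure $s_v\in\tilde A$ that generates $F_v$, taking $s_v\in A$ when $v\ge0$.

**Lemma B.1.** If $g$ takes both values 0 and 1, then $r_n(\tilde A,g)\ge1/(8\sqrt n)$ for every extension.

*Proof.* Take $U=\delta_{y_1}$ with $g(y_1)=1$ and $g(y_*)=0$. Compare $v=0$ with $v=n^{-1/2}$. The effects differ by $n^{-1/2}$. The $\chi^2$ divergence of one observation is $1/(2n)$, so $\delta\le\frac12\sqrt{e^{1/2}-1}<\frac12$. Apply Proposition 2.2. ∎

**Lemma B.2.** Let $y_0,y_*,y_1,\dots,y_m$ be distinct. For $\sigma\in\{-1,1\}^m$, let $g_\sigma$ be a bounded Borel function with
$$g_\sigma(y_0)=1,\qquad g_\sigma(y_*)=0,\qquad g_\sigma(y_i)=\sigma_i\quad(1\le i\le m).$$
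Let $\tilde A$ be an extension, and assume one of the following:

- (a) $\tilde A$ is supported.
- (b) $g_\sigma=\varphi_0+\sum_{i=1}^m\sigma_i\varphi_i$ for Borel functions $\varphi_i\ge0$ with $\sum_{i=0}^m\varphi_i\le1$.

There is an absolute constant $m_0\ge3$ such that:

1. If $m\ge m_0$, then $\max_\sigma r_n(\tilde A,g_\sigma)\ge c\min\{1,\sqrt{m\log m/n}\}/\log^2m$.
2. If $m\ge4(64+n^2)$, then $\max_\sigma r_n(\tilde A,g_\sigma)\ge1/128$.

*Proof.* Let $U$ be uniform on $y_1,\dots,y_m$, and write $v_i=v(y_i)$. In case (a), let $\varphi_i$ be the indicator of $y_i$. In both cases,
$$\theta_{g_\sigma}(s_v)=\theta_{\varphi_0}(s_v)+\sum_{i=1}^m\sigma_i\theta_{\varphi_i}(s_v).\tag{B.2}$$

**Step 1. Two priors.** Fix an integer $L\ge1$ and $\lambda\in(0,1]$, and put $a=\lambda/L^2$. Let $x_j=\lambda(1+\cos(j\pi/L))/2$ for $0\le j\le L$. Let $\ell_j$ be the value at $-a$ of the $j$th Lagrange polynomial for these nodes. Then
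$$\sum_j\ell_jx_j^k=(-a)^k\qquad(0\le k\le L).\tag{B.3}$$
The $\ell_j$ alternate in sign. Interpolating $T_L(2x/\lambda-1)$, where $T_L$ is the Chebyshev polynomial, therefore gives
$$\Lambda:=\sum_j|\ell_j|=T_L(1+2/L^2)\le T_L(\cosh(2/L))=\cosh2<4.$$
Define two laws of a pair $(\sigma_i,v_i)$:
$$
\pi_0=\frac1\Lambda\sum_j\big[\ell_j^+\delta_{(1,x_j)}+\ell_j^-\delta_{(-1,x_j)}\big],
$$
$$
\pi_1=\frac1\Lambda\Big[\delta_{(1,-a)}+\sum_j\ell_j^-\big(\delta_{(1,x_j)}+\delta_{(-1,x_j)}\big)\Big].
$$
By (B.3), both are probability measures. They give $\sigma_i$ the same law, and they give $v_i$ the same first $L$ moments conditional on $\sigma_i$. Under $\Pi_0$ and $\Pi_1$, draw the $m$ pairs independently from $\pi_0$ and $\pi_1$ respectively. Take the parameter $\theta_{g_\sigma}$ and the structure $s_v$.

**Step 2. Separation.** Under $\Pi_0$ we have $v\ge0$, so (B.1) gives $\theta_{g_\sigma}(s_v)=-1+m^{-1}\sum_i\sigma_iv_i$. By (B.3), $E\sigma_iv_i=-a/\Lambda\le-a/4$. Since $|v_i|\le\lambda$, Chebyshev's inequality gives
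$$\Pi_0\{\theta_{g_\sigma}(s_v)>-1-a/8\}\le64L^4/m.$$

Under $\Pi_1$, condition on $v$, which fixes $s_v$. If $v_i<0$, then $\sigma_i=1$. The remaining $\sigma_i$ are independent fair signs. By (B.2), $\theta_{g_\sigma}(s_v)$ is symmetrically distributed about $\theta_h(s_v)$, where $h=\varphi_0+\sum_{i:v_i<0}\varphi_i$. Since $0\le h\le1$, every structure has $\theta_h\ge-1$. Hence
$$\Pi_1\{\theta_{g_\sigma}(s_v)\ge-1\}\ge1/2.$$
Proposition 2.2 with $\varepsilon=a/8$ now gives
$$\max_\sigma r_n(\tilde A,g_\sigma)\ge\frac a{32}\Big(\frac12-\frac{64L^4}m-\delta\Big).\tag{B.4}$$

**Step 3. Total variation.** Observations with $Z=0$ do not depend on $v$. An observation with $Z=1$ can be generated by drawing a uniform index $i$ and then a sign with mean $v_i$. It reports $y_i$ if the sign is positive and $y_*$ otherwise. Revealing the indices and signs can only increase $\delta$.

Let $N_i\sim\mathrm{Bin}(n,1/(2m))$ count the draws of index $i$. Condition on $\sigma$, the instruments and the indices, whose joint law is the same under both priors. The $m$ blocks of signs are then independent. With respect to the uniform law, block $i$ has density
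$$E\Big[\prod_{l\le N_i}(1+v_ie_l)\,\Big|\,\sigma_i\Big]=\sum_{J\subseteq\{1,\dots,N_i\}}E[v_i^{|J|}\mid\sigma_i]\prod_{l\in J}e_l .$$
The products $\prod_{l\in J}e_l$ are orthonormal, and the coefficients agree under the two priors when $|J|\le L$. The squared $L^2$ distance between the two densities is therefore at most $4\sum_{k>L}\binom{N_i}k\lambda^{2k}$. Sum the total variation distances of the blocks, and use $E\binom{N_i}k\le(n/2m)^k/k!$ and Jensen's inequality. This gives
$$\delta\le m\Big(\sum_{k>L}\frac{(n\lambda^2/2m)^k}{k!}\Big)^{1/2}.$$

**Step 4. Choice of $L$ and $\lambda$.** For part 1, take $L=\lceil4\log m\rceil$ and $\lambda^2=\min\{1,Lm/(4n)\}$. The $k$th summand is at most $(eL/8k)^k\le e^{-k}$, so $\delta\le me^{-L/2}\le1/m$. For $m\ge m_0$, the right side of (B.4) is at least $\lambda/(128L^2)$.

For part 2, take $L=\lambda=1$. The conditional laws coincide unless some $N_i\ge2$, so $\delta\le n^2/m$. The right side of (B.4) is then at least $1/128$. ∎

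### B.2 Proof of Theorem 1

I use the following form of Elton's theorem (Mendelson and Vershynin, 2002, Theorem 4.3; see also 2003). Let $x_1,\dots,x_n$ lie in the unit ball of a Banach space. Suppose that $E\|\sum_i\zeta_ix_i\|\ge\beta n$, where $\beta>0$ and the $\zeta_i$ are independent standard normal. Then there are $t\in[c\beta,1]$ and $J\subseteq\{1,\dots,n\}$ such that
$$
t\sqrt{|J|/n}\,\log^{2.1}(2/t)\ge c\beta,\qquad\Big\|\sum_{i\in J}a_ix_i\Big\|\ge t\sum_{i\in J}|a_i|\quad\text{for all real }a_i.\tag{B.5}
$$

Apply this to $x_i=(g(y_i))_{g\in\mathcal G}\in\ell^\infty(\mathcal G)$, at points that nearly attain $\rho_n$. Gaussian averages are at least $\sqrt{2/\pi}$ times Rademacher averages, so we may take $\beta=\rho_n/2$.

The second inequality in (B.5) shows that the points $y_i$, $i\in J$, are distinct. Let $\mathcal H$ be the convex hull of $\mathcal G\cup-\mathcal G$. By the separation theorem, the closure of the restriction of $\mathcal H$ to these points contains $[-t,t]^J$. A finite-dimensional convex set contains the interior of its closure, so the restriction itself contains $[-t/2,t/2]^J$.

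For any $m\le|J|-2$, we can therefore choose the functions in Lemma B.2 with $(t/2)g_\sigma\in\mathcal H$. Proposition 2.1 then gives, at every sample size $n'$,
$$\sup_{g\in\mathcal G}r_{n'}(\tilde A,g)\ge\frac t2\max_\sigma r_{n'}(\tilde A,g_\sigma).\tag{B.6}$$

By Lemma B.4 below, $\rho_n\ge1/(3\sqrt n)$. Hence $\log(2/t)\le C\log n$ and
$$t\sqrt{|J|/n}\ge c\rho_n/(\log n)^{2.1}.$$
If $|J|<m_0+2$, this makes the claimed lower bound non-positive once its constant is small enough. Otherwise take $m=|J|-2\le n$. Then (B.6) and Lemma B.2(1) give
$$\sup_{g\in\mathcal G}r_n(\tilde A,g)\ge\frac{c\,t\sqrt{|J|/n}}{\log^2n}\ge\frac{c\rho_n}{(\log n)^5}.$$

For the last statement, suppose that $\rho_N\ge\rho>0$ for infinitely many $N$. Apply (B.5) at such an $N$. Since $t\log^{2.1}(2/t)$ is bounded on $(0,1]$, we get $t\ge c\rho$ and $|J|\ge c\rho^2N$. Given $n$, choose $N$ so large that $|J|-2\ge4(64+n^2)$. Then (B.6) and Lemma B.2(2) give the bound $t/256\ge c\rho$. ∎

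### B.3 Lemmas for Theorem 2

**Lemma B.3.** Let $\nu_1,\nu_0$ be probability measures with $\alpha\nu_1\le P_1$ and $\alpha\nu_0\le Q_0$ for some $\alpha>0$. Then $F$ is generated by a structure that satisfies the exclusion restriction and has no defiers, and whose complier outcomes are independent of $Z$ with laws $\nu_1,\nu_0$.

*Proof.* Give $Z$ its observed law and set $Y(d,z)=Y(d)$. At each instrument value, let a share $\alpha$ be compliers with $(Y(1),Y(0))\sim\nu_1\otimes\nu_0$. For always takers, let $Y(1)$ have measure $P_1-\alpha\nu_1$ when $Z=1$ and $Q_1$ when $Z=0$. For never takers, let $Y(0)$ have measure $P_0$ when $Z=1$ and $Q_0-\alpha\nu_0$ when $Z=0$. Set the unused potential outcomes equal to a fixed point. This structure generates $F$. ∎

If $f_1,f_0\ge0$ and $\kappa>0$, the choice $\alpha=\kappa$, $\nu_d=f_d/\kappa$ gives a structure in $A$.

**Lemma B.4.** For $1\le b\le n$, we have $\sqrt b\,\rho_b\le3\sqrt n\,\rho_n$. In particular, $\rho_n\ge1/(3\sqrt n)$.

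*Proof.* By Jensen's inequality, deleting terms from a Rademacher sum cannot increase its expected norm. Let $k=\lfloor n/b\rfloor\ge n/(2b)$, and repeat each of $b$ points $k$ times. Their coefficients are independent and symmetric, with mean absolute value at least $\sqrt{k/3}$ by Khintchine's inequality. Averaging over the absolute values gives
$$n\rho_n\ge\sqrt{k/3}\;b\rho_b\ge\sqrt{nb/6}\;\rho_b.$$
Finally, $\rho_1=1$ because $1\in\mathcal G$. ∎

**Lemma B.5.** Repairs exist, and $\hat\gamma_b$ can be chosen measurably. With $\hat\Delta_b=\Delta(\hat P_b,\hat Q_b)$,
$$\big(E|\hat\Delta_b-\Delta(P,Q)|^2\big)^{1/2}\le12\rho_b.$$

*Proof.* The densities of the measures $0\le\gamma\le P$ form a weakly compact convex subset of $L^2(P)$. The objective defining $\Delta$ is weakly lower semicontinuous, so a minimizer $\gamma$ exists. Its mass falls short of $(P-Q)(1)$ by at most $\Delta$, because $1\in\mathcal G$. If there is a shortfall, add the multiple of $P-\gamma$ that removes it. The multiplier is at most one, and the result satisfies (3.1).

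For empirical measures, $\gamma$ is given by a weight vector in $[0,1]^b$. The minimizing vector of least Euclidean norm is measurable, by the measurable maximum theorem.

With $\mathcal H$ as in Section B.2, the minimax theorem gives
$$\Delta(P,Q)=\min_{0\le\mu\le P}\ \sup_{h\in\mathcal H}(Q-\mu)(h)=\sup_{h\in\mathcal H}\{Q(h)-P(h^+)\}.$$
Hence
$$|\hat\Delta_b-\Delta|\le\|\hat Q_b-Q\|+\sup_{h\in\mathcal H}|(\hat P_b-P)(h^+)|.$$
By symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12), the right side has mean at most $2\rho_b+4\rho_b$. Changing one of the $2b$ observations changes it by at most $2/b$, so the Efron–Stein inequality bounds its variance by $4/b$. Lemma B.4 gives $2/\sqrt b\le6\rho_b$. ∎

**Lemma B.6.** Let $\gamma=\gamma(P,Q)$ be defined by (3.2). Then $0\le\gamma\le P$ and $\gamma(1)\ge(P-Q)(1)$. If $P\ge Q$, then $\gamma=P-Q$. For each $g\in\mathcal G$, the number $\gamma(g)$ can be estimated from $N\ge1$ observations at each instrument value with mean absolute error at most $C\rho_N$.

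*Proof.* The first two conditions in (3.1) survive expectations and convex combinations. If $P\ge Q$, then $\Delta=0$ and $\gamma=\gamma_\infty=P-Q$.

Let $e_k=(\gamma_{b_k}-P+Q)(g)$ and set $w_k(0)=0$. Whether or not $\Delta=0$,
$$\gamma(g)=(P-Q)(g)+\sum_kw_k(\Delta)e_k.$$
Call $k$ *active* if $w_k(\Delta)>0$. An active $k$ satisfies $\Delta\le2\cdot2^{-k}$. If $b_k<\infty$, then $e_k$ is the mean of $X_k=(\hat\gamma_{b_k}-\hat P_{b_k}+\hat Q_{b_k})(g)$, and $|X_k|\le2\hat\Delta_{b_k}$. For active $k$, Lemma B.5 gives
$$|e_k|\le(EX_k^2)^{1/2}\le2(\Delta+12\rho_{b_k})\le28\cdot2^{-k}.\tag{B.7}$$
The bound on $|e_k|$ also holds for active $k$ with $b_k=\infty$, by (3.1).

If $b_k\le N$, compute $X_k$ on $\lfloor N/b_k\rfloor$ disjoint blocks. Let $\hat e_k$ be the average, truncated to $[-28\cdot2^{-k},28\cdot2^{-k}]$. If $b_k>N$, let $\hat e_k=0$. Because of the truncation, the function $\hat\phi(x)=\sum_kw_k(x)\hat e_k$ is 84-Lipschitz on $[0,1]$ for every sample.

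Estimate $\gamma(g)$ by $(\hat P_N-\hat Q_N)(g)+\hat\phi(\hat\Delta_N)$. The error is at most
$$
|(\hat P_N-\hat Q_N-P+Q)(g)|+84|\hat\Delta_N-\Delta|+\sum_kw_k(\Delta)|\hat e_k-e_k|.
$$
The first two terms have mean at most $C\rho_N$, by Lemmas B.4 and B.5. The weights in the third are non-random and sum to at most one. It remains to bound $E|\hat e_k-e_k|$ for an active $k$.

If $b_k>N$, then $2^{-k}<\rho_N$, and (B.7) gives the bound $28\rho_N$. If $b_k\le N$, the truncation interval contains $e_k$, so
$$E|\hat e_k-e_k|\le28\cdot2^{-k}\sqrt{2b_k/N}.$$
For $k=0$ we have $b_0=1$, and this is at most $C\rho_N$. For $k\ge1$ we have $b_k\ge2$ and $2^{-k}<\rho_{b_k-1}$. Lemma B.4 then gives
$$2^{-k}\sqrt{b_k}\le\sqrt{2(b_k-1)}\,\rho_{b_k-1}\le3\sqrt{2N}\,\rho_N,$$
and the bound is again $C\rho_N$. ∎

### B.4 Proof of Theorem 2

For $F$ with $\kappa>0$, let $\nu_1,\nu_0$ be the normalizations of $\gamma(P_1,Q_1)$ and $\gamma(Q_0,P_0)$. Both measures have mass at least $\kappa$, so $\kappa\nu_1\le P_1$ and $\kappa\nu_0\le Q_0$.

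For $F\notin\mathcal F_A$ with $\kappa>0$, let $s_F$ be the structure of Lemma B.3 with $\alpha=\kappa$. For $F\notin\mathcal F_A$ with $\kappa\le0$, let $s_F$ be any structure that generates $F$. Set
$$\tilde A_{\mathcal G}=A\cup\{s_F:F\notin\mathcal F_A\}.$$
This is a supported strong extension. On $\mathcal F_A$ we have $\nu_d=f_d/\kappa$. Hence $\theta_g=\nu_1(g)-\nu_0(g)$ for every structure in $\tilde A_{\mathcal G}$ with $\kappa>0$, which proves part 1.

Let $n_z$ be the number of observations with $Z=z$, and let $N=\min(n_0,n_1)$. Condition on the instruments. If $N\ge1$, apply Lemma B.6 to $g$ and to 1, for both pairs $(P,Q)$. For $|x|\le y$ and $y\ge\eta$,
$$\Big|\frac{\hat x}{\max(\hat y,\eta)}-\frac xy\Big|\le\frac{|\hat x-x|+|\hat y-y|}\eta.\tag{B.8}$$
This gives an estimator of $\theta_g$ with conditional risk at most $C\rho_N/\eta$. If $N=0$, report zero.

By Lemma B.4, the conditional risk is in both cases at most $C\eta^{-1}\rho_n\sqrt{n/(N+1)}$. The binomial bound $E[1/(n_z+1)]\le1/(n\eta)$ gives $E[n/(N+1)]\le2/\eta$. Part 2 follows from Jensen's inequality. ∎

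### B.5 Proofs in Section 3.3

**Proof of Corollary 3.1.** Part 1 follows from Theorems 1 and 2. The upper bounds in parts 2 and 3 follow from Theorem 2 and the standard chaining bounds $\rho_n\le C\sqrt{V/n}$ and $\rho_n\le C_dn^{-1/d}$ (Dudley, 1978, 1969).

For the lower bound in part 2, take a shattered set and $m=V-2$. On this set each $g_\sigma$ is a difference of two members of $\mathcal G$. Apply Proposition 2.1 and Lemma B.2(1). If $V<m_0+2$, use Lemma B.1 instead.

For part 3, let $m=\max(n,m_0)$. Choose $m+2$ points at mutual distance at least $2t$, where $t=c_dm^{-1/d}\le1$. Let $\varphi_i(y)=(1-|y-y_i|/t)^+$. Then $tg_\sigma\in\mathcal G$, and Lemma B.2(1) applies. ∎

**Proof of Corollary 3.2.** The map $g\mapsto r_n(\tilde A,g)$ is a seminorm on $C[0,1]$. It is continuous because it is at most $2\|g\|_\infty$. Apply Lemma B.2(2) in case (b), with disjoint tent functions $\varphi_i$. For every $n$, the seminorm is at least $1/128$ somewhere on the unit ball.

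The set $\{g:r_n(\tilde A,g)\le ja_n\text{ for all }n\}$ is closed, convex and symmetric. If it had an interior point, it would contain a ball of some radius $t>0$ about zero. Then $t/128\le ja_n$ for all $n$, which is false. The union of these sets over integers $j$ is therefore meagre. ∎

**Proof of Proposition 3.1.** Use the priors of Lemma B.2 with $L=\lambda=1$, with $y_*=0$ and the other points in $(1/2,1]$. Under $\pi_0$, $v_i$ equals 0 or 1 with probabilities $2/3$ and $1/3$. Under $\pi_1$, it equals $-1$ or 1 with probabilities $1/3$ and $2/3$. The minimal defiers extension gives
$$\theta_g(s_v)=\frac{1-\bar v}{1-\bar v+m^{-1}\sum_iv_i^+}.$$
As $m\to\infty$, this converges in probability to $2/3$ under $\Pi_0$ and to $1/2$ under $\Pi_1$, while $\delta\le n^2/m\to0$. Apply Proposition 2.2 to $-\theta_g$, and let $\varepsilon$ increase to $1/6$. ∎

## C Proofs in Section 4

### C.1 Proof of Theorem 3

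The upper bound follows from Theorem 2 and $\rho_n\le\min\{1,\sqrt{2\log(2|\mathcal G|)/n}\}$. For $K<243$, the lower bound follows from Lemma B.1.

Otherwise let $k=\lfloor K/3\rfloor\ge81$, and form three disjoint groups of $k$ coordinates. Let $U$ be uniform on $\mathcal Y$ and let $y_0=(1,\dots,1)$. Let $y_*$ equal $-1$ on the third group and 1 elsewhere. Set $\lambda^2=\min\{1/4,(\log k)/n\}$.

A *triangle* $\tau$ consists of one coordinate from each group. For an edge $e=\{i,j\}$ of a triangle, let $\chi_e(y)=y_iy_j$ and $g_e=(1-\chi_e)/2\in\mathcal G$. Define
$$v_e=\lambda(1-\chi_e)\ge0,\qquad v_\tau=\lambda\Big(1-\sum_{e\subset\tau}\chi_e\Big).$$
Both are bounded in absolute value by $2\lambda\le1$, and both have mean $\lambda$ under $U$. Draw a uniform triangle and a uniform edge $e$ of it. The parameter is $-\theta_{g_e}$. The structure is $s_{v_e}$ under $\Pi_0$ and $s_{v_\tau}$ under $\Pi_1$.

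By (B.1), $\theta_{g_e}(s_{v_e})=\omega_e:=\lambda+(1-\lambda)g_e(y_*)$. For each triangle, $\sum_{e\subset\tau}\omega_e=2+\lambda$. But $\sum_{e\subset\tau}g_e$ takes only the values 0 and 2, so $\sum_{e\subset\tau}\theta_{g_e}(s_{v_\tau})\le2$. Therefore
$$\Pi_1\{\theta_{g_e}(s_{v_\tau})\le\omega_e-\lambda/3\}\ge1/3.$$

To bound $\delta$, reveal which observations come from the component $\frac12(1-\lambda)\delta_{y_*}$ of $P_1$. Given $e=\{i,j\}$, the third coordinate $l$ is uniform on $k$ values. The likelihood ratio of one observation under $v_\tau$ against $v_e$ is $1+h_l$. Here $h_l=-\lambda(y_i+y_j)y_l$ for draws with $Z=1$ from the other component of $P_1$, and $h_l=0$ otherwise. This uses the fact that $v_e=0$ when $y_i=y_j$.

Under $v_e$, we have $Eh_l=0$ and $Eh_lh_{l'}=\frac12\lambda^2\,1\{l=l'\}$. The $\chi^2$ divergence of the mixture is therefore
$$\frac{(1+\lambda^2/2)^n-1}k\le k^{-1/2}\le\frac19,$$
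so $\delta\le1/6$. Proposition 2.2 with $t_e=-\omega_e$ and $\varepsilon=\lambda/3$ gives $\max_er_n(\tilde A,g_e)\ge\lambda/72$. ∎

### C.2 A Lemma for Theorem 4

A repair must remove a negative cell of $P-Q$, but it may overshoot. The next lemma uses this freedom.

**Lemma C.1.** Let $L,k\ge1$ be integers, and put $\varepsilon_k=16(k^{-1/2}L^{-3/2}+\sqrt L/k)$. There is a statistic $\psi_k$ of $k$ independent signs with common mean $u\in[-1,1]$ such that:

1. $|E\psi_k|\le\varepsilon_k$ if $u\ge0$, and $E\psi_k\ge-u-\varepsilon_k$ if $u<0$.
2. $E(\psi_k-u^-)^2\le C\,100^L/k$.
3. $\psi_k=1$ if all signs are negative.

*Proof.* If $k<256L$, use the negative part of the sample mean. Its mean squared error for $u^-$ is at most $1/k$, and $k^{-1/2}\le16\sqrt L/k$. All three claims follow.

Otherwise let $\lambda=8\sqrt{L/k}\le1/2$ and $x=|u|/\lambda$. Define
$$H(u)=\frac\lambda{L^2}T_L(1-u/\lambda)=\frac\lambda{L^2}\sum_{j=0}^La_j(u/\lambda)^j.$$
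The polynomial $T_L(1+t)$ has non-negative coefficients and begins with $1+L^2t$. Hence $\sum_j|a_j|=T_L(2)\le4^L$, and $H(u)\ge-u$ for $u<0$. Also $|H|\le\lambda/L^2$ on $[0,2\lambda]$.

Let $\bar u_1$ be the mean of the first $\lceil k/2\rceil$ signs, and let $\bar u_2$ be the mean of the rest. From the second part, form $L$ disjoint blocks of size $\lfloor k/(2L)\rfloor\ge k/(4L)$, with means $z_1,\dots,z_L$. Replacing $u^j$ by $z_1\cdots z_j$ in $H$ gives an unbiased estimator $\hat H$. Since $Ez_j^2\le u^2+\lambda^2$, Minkowski's inequality gives
$$E\hat H^2\le\lambda^216^L(1+x^2)^L.$$
Set
$$\psi_k=\begin{cases}-\bar u_2&\text{if }\bar u_1<-\lambda,\\ \hat H&\text{if }|\bar u_1|\le\lambda,\\ 0&\text{if }\bar u_1>\lambda.\end{cases}$$
Claim 3 is immediate.

Let $\beta_0$ be the probability of the middle case. Let $\beta_1$ be the probability of the first case if $u\ge0$, and of the last case if $u<0$. Hoeffding's inequality gives
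$$\beta_1\le e^{-16L(1+x)^2},\qquad\beta_0\le e^{-4Lx^2}\ \text{ when }x\ge2.$$
In particular, $|u|\beta_1\le\lambda/L^2$ and $u^2\beta_1\le\lambda^2$. The case that occurs is independent of $\bar u_2$ and $\hat H$.

If $u<0$, then $E\psi_k\ge-u(1-\beta_1)\ge-u-\lambda/L^2$. If $u\ge0$, then
$$|E\psi_k|\le u\beta_1+|H(u)|\beta_0\le2\lambda/L^2,$$
where for $x>2$ I used $|H(u)|\le(\lambda/L^2)(4x)^L$ and $4x\le e^{4x^2}$. This proves claim 1.

For claim 2, the two outer cases contribute at most $3/k+u^2\beta_1\le3/k+\lambda^2$. The middle case contributes at most
$$2\beta_0(E\hat H^2+u^2)\le4\lambda^216^L(1+x^2)^L\beta_0\le4\lambda^280^L.$$
Since $\lambda^2=64L/k$, the total is at most $C\,100^L/k$. ∎

### C.3 Proof of Theorem 4

**Lower bound.** Apply Lemma B.2(1) in case (b), with $m-2$ in place of $m$ and with indicators of points as the $\varphi_i$. Each $g_\sigma$ is a difference of two indicators, so Proposition 2.1 gives the bound. For $m<m_0+2$, use Lemma B.1.

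**Upper bound.** For $m<10^4$, use Theorem 2. Otherwise let $L=\lfloor\log m/(2\log100)\rfloor\ge1$, so that $100^L\le\sqrt m$.

**Step 1. Poisson sampling.** Let $N=\eta n/4$. First suppose that the sample sizes at the two instrument values are independent Poisson variables with mean $N$. Fix one of the pairs $(P,Q)$, with cell masses $p_i,q_i$, and ignore cells where $p_i+q_i=0$.

Label the observations in cell $i$ by $+1$ if they count towards $P$ and by $-1$ if they count towards $Q$, and list them in random order. Their number $k_i$ is Poisson with mean $N(p_i+q_i)$. Given $k_i$, the labels are independent with mean $u_i=(p_i-q_i)/(p_i+q_i)$. Different cells are independent. Let $X_i=k_i\psi_{k_i}/N$, with $X_i=0$ if $k_i=0$.

**Step 2. The extension.** Define
$$
e_i=\begin{cases}0&\text{if }p_i\ge q_i,\\ \max\{EX_i,\ q_i-p_i\}&\text{if }p_i<q_i,\end{cases}\qquad\gamma(\{i\})=p_i-q_i+e_i.
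$$
Then $\gamma\ge0$ and $\gamma(1)\ge\kappa$, and $\gamma=P-Q$ when $P\ge Q$. If $p_i=0$, Lemma C.1(3) gives $EX_i=q_i$, so $\gamma(\{i\})=0$.

Since $\mathcal Y$ is finite, for $\kappa>0$ the two normalized measures satisfy Lemma B.3 with some $\alpha>0$. As in Section B.4, they define a supported strong extension.

**Step 3. The estimator.** Estimate $\gamma(g)$ by $(\hat P-\hat Q)(g)+\sum_ig(i)X_i$, where $\hat P,\hat Q$ are the counts divided by $N$. The first term is unbiased for $(P-Q)(g)$, with variance at most $2/N$. By Lemma C.1(1),
$$
\sum_i|EX_i-e_i|\le\frac{16}N\sum_i\big(L^{-3/2}E\sqrt{k_i}+\sqrt L\big)\le16\sqrt{\frac{2m}{NL^3}}+\frac{16m\sqrt L}N.
$$
Write $X_i=k_iu_i^-/N+k_i(\psi_{k_i}-u_i^-)/N$. Lemma C.1(2) gives $\operatorname{Var}X_i\le C\sqrt m\,(p_i+q_i)/N$. By independence, $\sum_ig(i)X_i$ has standard deviation at most $Cm^{1/4}/\sqrt N$.

When $n\ge m\log^4m$, each of these errors is at most $C_\eta\sqrt{m/(n\log^3m)}$. Inequality (B.8) gives an estimator of $\theta_g$ with risk of the same order. Truncate it to $[-2,2]$.

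**Step 4. The original sample.** Draw the two Poisson sizes and use that many observations at each instrument value. If there are too few, report zero. By Chebyshev's inequality this happens with probability at most $C/(\eta n)$, so it adds at most $C/(\eta n)$ to the risk. Averaging over the auxiliary randomization does not increase the risk. ∎
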